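\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\rr}{{\boldsymbol r}}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\cond}{\mathcal K}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The overlap law for isogeometric additive/multiplicative Schwarz preconditioning,
through the conformal geometry of knot vectors}
\author{Claude}
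\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an isogeometric Schwarz preconditioner, neighboring subdomains share a certain number $v$ of
B-splines of degree $p$ in each direction. We determine how the worst-case condition number depends
on $p$ and $v$. The answer involves the single quantity $\mu=p\exp(-\pi^2v/(4p))$. For
tensor-product splines of degree $p\ge2$ on $[0,1]^d$ and box subdomains that overlap only their
neighbors, we prove the following for both the additive and the multiplicative method.
(a)~For the mass matrix, the condition number is at most $\exp(C_d(1+\mu))$ for all knot vectors,
with no assumption on their grading.
(b)~For the stiffness matrix, it is at most $C_{d,q}\exp(C_d\mu)(1+H/\delta)^2$. Here $\delta$ is
the overlap width, $H$ is the approximation constant of the coarse space, and $q$ bounds the ratio
between the support lengths of the B-splines within one overlap.
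(c)~For simple uniform knots and an overlap away from the boundary, both condition numbers are at
least $c_d\exp(c\mu)$, even with a coarse space, provided that it omits a knot in the middle of
the overlap.
Thus, up to constants in the exponent, uniform knots are the worst ones, and on them (for bounded
$H/\delta$) robustness in the degree holds exactly when $v\ge\frac4{\pi^2}\,p\log p-O(p)$.
The proof attaches a planar domain to each set of knots and splits a spline by solving a
$\bar\partial$-equation. The constant $4/\pi^2$ comes from the Ahlfors distortion theorem.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

Suppose that a differential problem on $[0,1]^d$ is discretized by tensor-product B-splines of
degree $p$, as is done in isogeometric analysis. The resulting matrices are ill-conditioned for two
reasons. The first is mesh refinement. The second is the degree, since the condition number of the
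B-spline basis grows exponentially with $p$; see \cite{DGMSS} for a description in terms of symbols.

The block Jacobi (BJ), block Gauss--Seidel (BGS), additive Schwarz (AS) and multiplicative Schwarz
(MS) preconditioners were analyzed by Garoni, Rifqui and Serra-Capizzano \cite{GRS} through the
theory of generalized locally Toeplitz (GLT) sequences, following the one-level studies
\cite{GLH,RRS}. For a fixed number of subdomains with vanishing overlaps, they proved that these
preconditioners have the same symbol as the matrices they are built from. On this basis they
predicted a good performance, and they tested the prediction on isogeometric matrices of degree at
most $4$. The symbol, however, is the same for every fixed number $v$ of B-splines shared by
neighboring subdomains. It therefore leaves open the following question.
\begin{quote}
{\em How does the efficiency of a Schwarz preconditioner depend on the degree $p$, on the overlap
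$v$, and on the position of the knots?}
\end{quote}

The closest earlier work is that of Beir\~ao da Veiga, Cho, Pavarino and Scacchi \cite{BCPS}; see
also \cite{CPS}. They proved a two-level bound $C(1+H/\delta)$, with $H$ the subdomain size and
$\delta$ the overlap width, for a constant $C$ that depends on $p$ and on the mesh regularity.
Their experiments show a good behavior in $p$ when the overlap grows with $p$. Schwarz smoothers
with blocks of size comparable to $p$ were likewise found to be robust up to $p=8$ in \cite{PRG}.
For continuous finite elements, one layer of elements, corresponding to $v\approx p$, is known to
give bounds independent of $p$ \cite{Pav,SMPZ}. For smooth splines, degree-explicit analyses have
been given for solvers that treat each patch as a whole \cite{HT,ST}. The classical estimates that
hold for all knot vectors \cite{SS,Sha} have constants that depend on the degree.

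In this paper we answer the question for the worst knots. Set
\begin{equation}\label{mu}
\mu=\mu(p,v)=p\,\exp\Bigl(-\frac{\pi^2v}{4p}\Bigr).
\end{equation}
Let $\cond$ denote either the condition number of the AS-preconditioned matrix or the number
$(1-\|\mathcal E\|^2)^{-1}$, where $\|\mathcal E\|$ is the energy norm of the MS iteration matrix.
For $p\ge2$ and any number of box subdomains that overlap only their neighbors, our main results
(Theorems~\ref{upper} and~\ref{lower}) are the following.
\begin{itemize}[nolistsep,leftmargin=*]
\item For the mass matrix and {\em every} knot vector, $\cond\le\exp(C_d(1+\mu))$.
\item For the stiffness matrix, $\cond\le C_{d,q}\exp(C_d\mu)(1+H/\delta)^2$. Here $H$ is the
approximation constant of the coarse space and $q$ bounds the ratio between the support lengths of
the B-splines within one overlap. Nothing is assumed on individual knot spans or on the knots
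outside the overlaps.
\item For simple uniform knots and an overlap at least $3p$ cells away from the boundary,
$\cond\ge c_d\exp(c\mu)$ for both matrices. This remains true with any coarse space that omits one
knot in the middle of the overlap.
\end{itemize}
In particular, on simple uniform knots an overlap $v=\gamma p$ leads to exponential growth in $p$,
however large the constant $\gamma$ is. For bounded $H/\delta$, the condition numbers stay bounded
exactly when $v\ge\frac4{\pi^2}p\log p-O(p)$. The same overlap, with the same constant $4/\pi^2$,
suffices for all other knot vectors (with bounded $q$ in the stiffness case).

The upper bounds rest on a result about univariate splines (Theorem~\ref{split}). The Cauchy
transform turns a spline into a rational function with poles at the knots, and its $L^2$ norm into
a weighted Bergman norm. Splitting the spline then amounts to separating the poles. We attach to
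the knots a simply connected domain $U$ by means of an obstacle problem, cut off with a function
that is holomorphic in $U$, and correct the error by solving a $\bar\partial$-equation. The cost
depends on the conformal length of $U$, which for $m$ knots is at least $\pi^2m/(2p+2)-O(1)$,
wherever they are placed. Several ingredients are borrowed from complex analysis. Correcting a
cut-off through weighted $\bar\partial$-estimates is H\"ormander's method \cite{Hor}, the obstacle
problem is the one used for weighted polynomials in the plane \cite{HM}, and the convexity argument
in Lemma~\ref{mass} is that of the conformal barycenter \cite{DE}.

Section~\ref{sec:def} defines the spline spaces and the preconditioners. Section~\ref{sec:prel}
develops the complex-analytic tools. The main results are stated and proved in
Section~\ref{sec:main}, and two consequences are derived in Section~\ref{sec:app}.
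Section~\ref{sec:c} lists what remains open.

\section{Spline spaces and BJ/BGS/AS/MS preconditioners}\label{sec:def}

Throughout this paper, $p\ge2$ is the degree and $k=p+1$ is the order. The letters $c,C$ denote
positive absolute constants that may change from line to line, and subscripts indicate the only
parameters on which a constant may depend. We write $\|\cdot\|$ for the $L^2$ norm and, for
functions of one variable, $\|u\|_\tau^2=\|u'\|^2+\tau^2\|u\|^2$.

A {\em knot vector} is a sequence
\[ 0=t_1=\dots=t_k<t_{k+1}\le\dots\le t_N<t_{N+1}=\dots=t_{N+k}=1 \]
whose interior knots have multiplicity at most $p$. We denote by $B_1,\dots,B_N$ the corresponding
B-splines, so that $B_j$ has support $[t_j,t_{j+k}]$ and $\sum_jB_j=1$. The Greville points are
$\xi_j=(t_{j+1}+\dots+t_{j+p})/p$. See \cite{LMS} for the basic properties of B-splines.

\begin{definition}[\textbf{chain of subdomains}]
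A chain is a family of index sets $I_r=\{l_r,\dots,n_r\}$, $r=1,\dots,\nu$, with
\[ 1=l_1<\dots<l_\nu,\qquad n_1<\dots<n_\nu=N,\qquad l_{r+1}\le n_r+1,\qquad l_{r+2}\ge n_r+k. \]
The last condition ensures that B-splines from non-consecutive sets do not interact. For $r<\nu$,
the $r$th {\em overlap} is the interval $O_r=[t_{l_{r+1}},t_{n_r+k}]$. Its {\em size} is
$|I_r\cap I_{r+1}|\ge0$ and its {\em width} is $\xi_{n_r+1}-\xi_{l_{r+1}-1}>0$. Its {\em ratio} is
the quotient of the largest and the smallest of the numbers $t_{j+k}-t_j$, $j\in I_r\cap I_{r+1}$
(or $1$ if the size is $0$).
\end{definition}

Fix a knot vector and a chain in each of $d$ directions, with at least one overlap in total. We
denote by $v$ the smallest size, by $\delta$ the smallest width, and by $q$ the largest ratio of
all the overlaps. We consider two cases.
\begin{itemize}[nolistsep,leftmargin=*]
\item {\em Mass matrix:} $V$ is the tensor-product spline space and $\|u\|_A=\|u\|$.
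\item {\em Stiffness matrix:} $V$ consists of the tensor-product splines that vanish on the
boundary of $[0,1]^d$, and $\|u\|_A=\|\nabla u\|$.
\end{itemize}
Let $A$ be the Gram matrix of the B-spline basis of $V$ for $\|\cdot\|_A$. For
$\rr=(r_1,\dots,r_d)$, the local space $V_\rr$ is spanned by the basis functions with multi-index in
$I_{r_1}\times\dots\times I_{r_d}$. We also allow a coarse space $V_0\subseteq V$, possibly $\{0\}$.
The index $i$ runs over all these subspaces, in any fixed order, and $\Pi_i$ is the
$A$-orthogonal projection onto $V_i$. In the stiffness case we set
\[ H=\sup_{u\in V\setminus\{0\}}\frac{\|u-\Pi_0u\|}{\|\nabla u\|}. \]
By the Poincar\'e inequality, $H\le1$ always.

\begin{definition}[\textbf{Schwarz preconditioners}]
The preconditioners $P^{AS}$ and $P^{MS}$ are defined by requiring that $(P^{AS})^{-1}A$ and
$I-(P^{MS})^{-1}A$ be the matrices of $\sum_i\Pi_i$ and $\mathcal E=\prod_i(I-\Pi_i)$. We set
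\[ \cond^{AS}=\frac{\lambda_{\max}(\sum_i\Pi_i)}{\lambda_{\min}(\sum_i\Pi_i)},\qquad
\cond^{MS}=\frac1{1-\|\mathcal E\|_A^2}. \]
\end{definition}

For $V_0=\{0\}$ these are the preconditioners of \cite[Section~5]{GRS}. If moreover all overlaps
have size $0$, they are the BJ and BGS preconditioners. The next lemma is a form of the abstract
Schwarz theory \cite[Chapter~2]{TW}.

\begin{lemma}\label{abstract}
Let $L$ be the least number such that every $u\in V$ can be written as $u=\sum_iu_i$ with
$u_i\in V_i$ and $\sum_i\|u_i\|_A^2\le L\|u\|_A^2$. Then $\cond^{AS}$ and $\cond^{MS}$ lie between
$L/4$ and $C_dL$.
\end{lemma}
\begin{proof}
It is well known that $\lambda_{\min}(\sum_i\Pi_i)=1/L$. Distinct local spaces whose multi-indices
agree modulo $2$ are orthogonal, so $1\le\lambda_{\max}\le2^d+1$. This settles the AS case.

For the MS case, let $g_i=\Pi_i(u-\sum_{j<i}g_j)$ be the successive corrections. Then
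\[ \sum_i\|g_i\|_A^2=\|u\|_A^2-\|\mathcal Eu\|_A^2\le2\sum_i(\Pi_iu,g_i)_A, \]
whence $\sum_i\|g_i\|_A^2\le4\sum_i\|\Pi_iu\|_A^2$. Conversely, $\Pi_iu=\Pi_i\sum_{j\le i}g_j$.
Each local space is orthogonal to all but $3^d$ local spaces, and the local spaces form $2^d$
orthogonal families. Hence $\sum_i\|\Pi_iu\|_A^2\le C_d\sum_i\|g_i\|_A^2$. Now minimize over
$\|u\|_A=1$.
\end{proof}

\section{Preliminaries}\label{sec:prel}

We write $z=x+\ii y$, and ${\rm d}\mathcal A$ denotes area measure. In Sections~\ref{sec:cauchy}
to~\ref{sec:split} splines may be complex-valued; real splittings are recovered by taking real parts.

\subsection{Known results}

\paragraph{Stability of B-splines} \cite{LMS,SS}. For every knot vector and every
$u=\sum_jc_jB_j$,
\begin{align}
C^{-k}\sum_j|c_j|^2(t_{j+k}-t_j)&\le\|u\|^2\le\sum_j|c_j|^2(t_{j+k}-t_j),\label{stab0}\\
C^{-k}\sum_j\frac{|c_j-c_{j-1}|^2}{\xi_j-\xi_{j-1}}&\le\|u'\|^2\le
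\sum_j\frac{|c_j-c_{j-1}|^2}{\xi_j-\xi_{j-1}}.\label{stab1}
\end{align}

\paragraph{The Schoenberg operator.} Let $\mathcal Sg=\sum_jg(\xi_j)B_j$, for a knot vector on any
interval, and let $\ell$ be the largest support length. For $g\in H^1$,
\begin{equation}\label{schoenberg}
\|(\mathcal Sg)'\|\le\|g'\|,\qquad\|g-\mathcal Sg\|\le C\ell k^{-1/2}\|g'\|.
\end{equation}
The first inequality follows from \eqref{stab1}. For the second, Marsden's identity gives
$\sum_j(\xi_j-x)^2B_j(x)\le\ell^2/(4(p-1))$. Hence $|g-\mathcal Sg|$ is at most $C\ell k^{-1/2}$
times the Hardy--Littlewood maximal function of $g'$.

\paragraph{The Ahlfors distortion theorem} \cite[Chapter~4]{Ahl}. Let
$\Sigma=\{w:|\Im w|<\pi/2\}$. Let $Z$ map $\Sigma$ conformally onto a domain $\{|y|<Y(x)\}$, with
$0<Y\le\infty$, and let it map $\R$ increasingly onto $\R$. If $x_1<x_2$, $Y<\infty$ on
$[x_1,x_2]$ and $\int_{x_1}^{x_2}{\rm d}x/Y>4$, then
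\begin{equation}\label{ahlfors}
\inf_{x=x_2}\Re Z^{-1}(z)-\sup_{x=x_1}\Re Z^{-1}(z)\ge\frac\pi2\int_{x_1}^{x_2}\frac{{\rm d}x}{Y(x)}-4\pi.
\end{equation}

\paragraph{H\"ormander's theorem} (\cite{Hor}; see \cite{Dem} for singular weights). Let
$\Phi\not\equiv-\infty$ be subharmonic on $\C$, with $\Delta\Phi\ge\eta$ for a locally integrable
$\eta\ge0$. Let $f\in L^2_{\rm loc}$ vanish where $\eta=0$. If the right-hand side below is finite,
there is $g\in L^2_{\rm loc}$ with
\begin{equation}\label{hormander}
\bar\partial g=f,\qquad\int|g|^2e^{-\Phi}\dd\mathcal A\le4\int\frac{|f|^2}\eta e^{-\Phi}\dd\mathcal A.
\end{equation}

\subsection{Splines as rational functions}\label{sec:cauchy}

For a compactly supported piecewise polynomial $u$ of degree at most $p$, and for a measurable
function $F$ on $\C$, define
\[ \mathcal Cu(z)=\int_\R\frac{u(t)\dd t}{(z-t)^{k+1}},\qquad
[F]_0^2=\int_\C|F|^2|y|^{2k-1}\dd\mathcal A,\qquad[F]_1^2=\int_\C|F|^2|y|^{2k-3}\dd\mathcal A. \]

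\begin{lemma}\label{cauchy}\hfill
\begin{enumerate}[nolistsep,leftmargin=*]
\item $\mathcal Cu$ is rational. It has a pole of order $j\le k$ at $t$ exactly when $u^{(k-j)}$ is
the lowest derivative of $u$ that jumps at $t$.
\item If $F$ is meromorphic on $\C$, has finitely many poles, all real and of order at most $k$,
and $[F]_0<\infty$, then $F=\mathcal Cu$ for some $u$ as above.
\item There is $c_k>0$ such that $[\mathcal Cu]_0^2=c_k\|u\|^2$ and
$[\mathcal Cu]_1^2=\frac{4c_k}{(2k-1)(2k-2)}\|u'\|^2$, where $\|u'\|=\infty$ if $u\notin H^1(\R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We have $k!\,\mathcal Cu(z)=(-1)^k\langle u^{(k)},(z-\cdot)^{-1}\rangle$, and $u^{(k)}$ is a
combination of Dirac masses and their derivatives.

2. For large $|z|$, apply the sub-mean value inequality for $\log|F|$ on the disc of radius $|z|/2$
about $z$, and then Jensen's inequality to $|F|^2|y|^{2k-1}$. This gives $F=O(|z|^{-k-1/2})$, so
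$F$ is rational and $O(|z|^{-k-1})$. By partial fractions, $F$ is the Cauchy transform of a
finitely supported distribution of order less than $k$ that annihilates the polynomials of degree
less than $k$. Such a distribution is a $k$th derivative of a function of the required kind.

3. For $y>0$ we have
$k!\,\mathcal Cu(z)=(-\ii)^{k+1}\int_0^\infty\xi^k\hat u(\xi)e^{\ii\xi z}\dd\xi$, where
$\hat u(\xi)=\int ue^{-\ii\xi t}\dd t$, and similarly for $y<0$. By Plancherel's theorem,
\begin{equation}\label{line}
\int_\R|k!\,\mathcal Cu(x\pm\ii y)|^2\dd x=2\pi\int_0^\infty\xi^{2k}e^{-2\xi y}|\hat u(\pm\xi)|^2\dd\xi,\qquad y>0.
\end{equation}
Integrate this against $y^{2k-1}$ and $y^{2k-3}$.
\end{proof}

\subsection{The domain associated with a set of knots}\label{sec:domain}

From here to the end of Section~\ref{sec:split}, $t_1<\dots<t_m$ are arbitrary real numbers, called
knots, with $m>k$. We set $\omega(z)=\prod_j(z-t_j)$.

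\begin{definition}[\textbf{domain of a set of knots}]
Let $\varphi$ be the greatest subharmonic function on $\C$ with
$\varphi\le\log|\omega|-k\log|y|$ off the real axis, and let $\psi=\log|\omega|-\varphi$, so that
$\psi\ge k\log|y|$. We define
\[ K=\{z\notin\R:\psi(z)=k\log|y|\},\qquad U=\C\setminus K. \]
\end{definition}

The obstacle $\log|\omega|-k\log|y|$ is locally integrable and tends to $+\infty$ at every real
point. Off $\R$ it is smooth, with Laplacian $k/y^2$. It lies above any sum of $m-k$ of the
functions $\log|z-t_j|$, so $\varphi$ exists and is even in $y$. By the standard theory of the
obstacle problem \cite{Caf,HM}, $K$ is closed, $\varphi$ is harmonic in $U$,
$\varphi\in C^{1,1}_{\rm loc}$, and
\[ \sigma:=\frac{\Delta\varphi}{2\pi}=\frac k{2\pi y^2}\,1_K\dd\mathcal A. \]
The two bounds on $\varphi$ show that it has logarithmic growth and that its mean over $|z|=r$ is
$(m-k)\log r+O(1)$. Hence $\sigma(\C)=m-k$ and
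\begin{equation}\label{R}
R:=\psi_x-\ii\psi_y=\sum_j\frac1{z-t_j}-\int\frac{{\rm d}\sigma(\zeta)}{z-\zeta}.
\end{equation}
The function $R$ is continuous off the knots and meromorphic in $U$, and $R=-\ii k/y$ on $K$.

\begin{lemma}\label{mass}\hfill
\begin{enumerate}[nolistsep,leftmargin=*]
\item $K\subset\{t_1\le x\le t_m\}$, and $R(z)\to0$ as $z\to\infty$.
\item If a closed interval $J$ contains $n$ knots, then $\sigma(\{x\in J\})\ge n-k$.
\item Let $0\le\alpha_j\le\frac12$, $\sum_j\alpha_j=k$ and $x_0=\frac1k\sum_j\alpha_jt_j$. If
$y_0\ge|x_0-t_j|$ whenever $\alpha_j>0$, then $z_0=x_0+\ii y_0\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The function $\psi-k\log|z-t_m|$ is superharmonic in $\{x>t_m\}$ and has nonnegative lower
limits on the boundary line. It is at least $k\log(|y|/|z-t_m|)$, so it is bounded below (near the
real axis, average over the disc of radius $(x-t_m)/2$). By the minimum principle it is
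nonnegative, and therefore $\psi>k\log|y|$ for $x>t_m$. The case $x<t_1$ is symmetric. It follows
that $K$ has positive distance from $\R$. Thus $\sigma$ has bounded density and finite mass, and
\eqref{R} gives $R\to0$.

2. Let $n>k$, and let $\varphi',K',\sigma'$ correspond to the knots in $J$ alone. Then
$\varphi'+\sum_{t_j\notin J}\log|z-t_j|\le\varphi$ by maximality, so $K'\subseteq K$ and
$\sigma'\le\sigma$. By item~1, $\sigma'$ is carried by $\{x\in J\}$, and its mass is $n-k$.

3. Let $\beta_j=\alpha_j|z_0-t_j|^2/y_0^2$, so that $\beta_j\le1$ and $\sum_j\beta_j\le2k$. Put
\[ \psi_0(z)=k\log y_0+\sum_j\beta_j\log\frac{|z-t_j|}{|z_0-t_j|}. \]
For $y>0$, up to an additive constant,
\[ 2(\psi_0-k\log y)=\sum_j\beta_j\log\frac{|z-t_j|^2}y+\Bigl(2k-\sum_j\beta_j\Bigr)\log\frac1y. \]
Each logarithm on the right is a Busemann function of the hyperbolic half-plane, hence convex along
geodesics. The left-hand side and its gradient vanish at $z_0$, by the conditions on the
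$\alpha_j$. So $\psi_0\ge k\log|y|$ everywhere. Since $\log|\omega|-\psi_0$ is subharmonic, we get
$\psi\le\psi_0$, and $z_0\in K$.
\end{proof}

The next lemma shows that $U$ has a regularity that is uniform over all sets of knots and all degrees.

\begin{lemma}\label{structure}
Let $m\ge2k$. Then $U=\{|y|<Y(x)\}$ for a function $Y:\R\to(0,\infty]$. Let $Z:\Sigma\to U$ be a
conformal map that sends $\R$ increasingly onto $\R$. Then $Z$ extends holomorphically across
$\partial\Sigma$. If we write $Z(s+\ii\pi/2)=\sx(s)+\ii\sy(s)$, then
\begin{equation}\label{harnack}
\sx'>0,\qquad|(\log\sx')'|\le2,\qquad\{Y<\infty\}=\sx(\R),\qquad Y(\sx(s))=\sy(s).
\end{equation}
Moreover $\sy(s)\to\infty$ as $|s|\to\infty$.
\end{lemma}
\begin{proof}
{\em Step 1: the shape of $U$.} Let $U^+=U\cap\{y>0\}$. The function $\psi_y=-\Im R$ is harmonic in
$U^+$. It is positive at the boundary points in $K$, has nonnegative lower limits on $\R$, and tends
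to $0$ at infinity. Hence $\psi_y>0$ in $U^+$, and
\[ h=\Im\frac kR-y=\frac{k\psi_y}{|R|^2}-y \]
is harmonic in $U^+$, at least $-y$, and zero on $K\cap\{y>0\}$. So $h_-=\max(-h,0)$ is subharmonic
in the upper half-plane, and $h_-\le y$. By Lemma~\ref{mass}(3), $K$ contains a vertical ray, so
$h_-$ is bounded on a vertical half-line starting from $\R$. The Phragm\'en--Lindel\"of principle
in the two resulting quadrants shows that $h_-$ is bounded. Since it vanishes on $\R$, it is zero.

Thus $h\ge0$, which gives $k\psi_y\ge y\psi_y^2$, that is, $\psi_y\le k/y$. The nonnegative
function $\psi-k\log y$ is therefore nonincreasing in $y>0$, and $U=\{|y|<Y(x)\}$. In particular
$U$ is simply connected and symmetric, so $Z$ exists.

\smallskip
\noindent{\em Step 2: a formula for $R$.} Let $w_j=Z^{-1}(t_j)$ and $c_j=1/Z'(w_j)>0$. The function
$R(Z(w))-\sum_jc_j/\sinh(w-w_j)$ is holomorphic in $\Sigma$ and real on $\R$. Its real part tends
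to $0$ as $w$ leaves the compact subsets of $\Sigma$, because $\Re R$ vanishes on $\partial U$ and
at infinity. Hence
\begin{equation}\label{RZ}
R(Z(w))=\sum_j\frac{c_j}{\sinh(w-w_j)}.
\end{equation}
At $w=s+\ii\pi/2$ the right-hand side equals $-\ii k/\sy(s)$, where we define
$\sy(s)=k/\sum_jc_j\operatorname{sech}(s-w_j)$. This function tends to $\infty$ with $|s|$.

\smallskip
\noindent{\em Step 3: the boundary.} As $w\to s+\ii\pi/2$, the value \eqref{RZ} stays away from
$0$. So $Z(w)$ stays bounded and approaches $\partial U$, and $h(Z(w))\to0$. The function
$X=Z-k/(R\circ Z)$ is holomorphic in $\{0<\Im w<\pi/2\}$ with $\Im X=-h\circ Z$. By reflection it
extends across the upper side, where it takes real values $\sx(s)$. Hence $Z$ extends too, and
$Z(s+\ii\pi/2)=\sx(s)+\ii\sy(s)$.

Since $R$ has more than one pole, $h$ is not identically zero. So $h\circ Z$ is a positive harmonic
function in $\{0<\Im w<\pi/2\}$ that vanishes on the upper side, and $\sx'$ is its inner normal
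derivative there. Apply the Herglotz representation in the variable $e^{2w}$. It shows that
$\sx'(s)$ is a positive superposition of the functions $e^{2s}$, $e^{-2s}$ and
$\operatorname{sech}^2(s-r)$, $r\in\R$. This proves the first two claims in \eqref{harnack}.

Finally, \eqref{RZ} tends to $0$ as $|\Re w|\to\infty$, whereas $R\ne0$ on $K$. Hence
$\partial U=Z(\partial\Sigma)$. Since $x+\ii Y(x)\in\partial U$ whenever $Y(x)<\infty$, and $\sx$
is injective, the last two claims follow.
\end{proof}

Integrating the density of $\sigma$ in $y$, we can restate Lemma~\ref{mass}(2) as
\begin{equation}\label{count}
\int_J\frac{{\rm d}x}{Y(x)}\ge\frac{\pi(n-k)}k\qquad\mbox{if the interval $J$ contains $n$ knots.}
\end{equation}
This is the integral that appears in \eqref{ahlfors}.

\subsection{The $\bar\partial$-equation}

\begin{lemma}\label{dbar}
Suppose that $[0,1]$ contains at least $k$ knots. Let $F$ be holomorphic off $\R$ with
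$[F]_0<\infty$, and let $\rho$ be measurable with $|\rho|\le(1+|x|)^{-2}1_K$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item There is a function $G$ such that $\omega G\in L^1_{\rm loc}$,
$\bar\partial(\omega G)=\omega\rho F$ and $[G]_0\le C[F]_0$.
\item Suppose also that $[0,1]$ contains an open interval $J_0$ of length at least $\gamma$ with at
least $2k$ knots of $[0,1]$ on each side, and that $k\ge k_0(\gamma)$. Then the solution can be
chosen so that $[G]_0+\sqrt k\,[G]_1\le C_\gamma[F]_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho=\rho_1+\rho_2$, where $\rho_1$ is the restriction of $\rho$ to
$\{|y|\le\sqrt k(1+|x|)\}$. We solve for the two parts separately and take $G=G_1+G_2$.

\smallskip
\noindent{\em Proof of 1.} Let $\theta=1-\frac1{2k}$ and
$\Phi=2\log|\omega|-2\theta\psi=2(1-\theta)\log|\omega|+2\theta\varphi$. Then
$\Delta\Phi\ge ky^{-2}1_K$. Also $e^{2\theta\psi}\ge|y|^{2k-1}$, with equality on $K$. So
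\eqref{hormander} with $f=\omega\rho_1F$ gives $g=\omega G_1$ with
\[ [G_1]_0^2\le\int|G_1|^2e^{2\theta\psi}\dd\mathcal A
\le4\int|\rho_1F|^2\,\frac{y^2}k\,|y|^{2k-1}\dd\mathcal A\le4[F]_0^2. \]

For $\rho_2$ we use the trace inequality
\begin{equation}\label{trace}
\int_\R|F(x_0+\ii y_0)|^2|y_0|^{2k}\dd y_0\le C\sqrt k\,[F]_0^2,\qquad x_0\in\R.
\end{equation}
To prove it, apply the sub-mean value inequality to $|F(z)(z-x_0)^k|^2$ on the disc of radius
$|y_0|/(2\sqrt k)$ about $x_0+\ii y_0$. On this disc $|z-x_0|^{2k}\le e|y|^{2k}$, so the integrand
in \eqref{trace} is at most $Ck\int_{\rm disc}|F|^2|y|^{2k-2}\dd\mathcal A$. A given $z$ belongs to
the disc only for $y_0$ in a set of length at most $C|y|/\sqrt k$, and \eqref{trace} follows.

Let $\omega_0=\prod(z-t_j)$, the product being over any $k$ knots in $[0,1]$, and let
$f=\omega_0\rho_2F$. Where $\rho_2\ne0$ we have $|\omega_0|^2\le(1+1/k)^k|y|^{2k}$. By
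\eqref{trace},
\begin{equation}\label{slices}
\|f(x+\ii\,\cdot)\|_{L^2(\R)}\le Ck^{1/4}(1+|x|)^{-2}[F]_0.
\end{equation}
The function $W(z)=\frac1\pi\int f(\zeta)(z-\zeta)^{-1}\dd\mathcal A(\zeta)$ solves
$\bar\partial W=f$. It is a superposition of Cauchy integrals of $L^2$ functions on vertical lines.
The maximal theorem for $H^2$ \cite[Chapter~II]{Gar}, Minkowski's inequality and \eqref{slices} give
\[ \int_\R\sup_x|W(x+\ii y)|^2\dd y\le C\sqrt k\,[F]_0^2. \]
On the other hand, H\"older's inequality with $k$ factors gives, for every $y\ne0$,
\begin{equation}\label{holder}
\int_\R\frac{|y|^{2k}}{|\omega_0|^2}\dd x\le\int_\R\frac{|y|^k}{|\omega_0|}\dd x
\le|y|\int_\R(1+r^2)^{-k/2}\dd r\le\frac{C|y|}{\sqrt k}.
\end{equation}
Hence $G_2=W/\omega_0$ satisfies $[G_2]_0\le C[F]_0$. Since $\omega_0$ divides $\omega$, it also
satisfies $\bar\partial(\omega G_2)=\omega\rho_2F$.

\smallskip
\noindent{\em Proof of 2.} Every point of $J_0$ is a convex combination of the mean of $2k$ knots
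of $[0,1]$ on its left and the mean of $2k$ such knots on its right. By Lemma~\ref{mass}(3), the
rectangle $J_0\times[\sqrt k,2\sqrt k]$ lies in $K$. Its $\sigma$-measure is at least
$\gamma\sqrt k/(4\pi)$, which is at least $4$ for $k\ge k_0(\gamma)$. Let $\sigma_0\le\sigma/4$ be
the restriction of $\sigma$ to the rectangle, normalized to mass $1$, and let
$\varphi_0(z)=\int\log|z-\zeta|\dd\sigma_0(\zeta)$. Then
\[ c\,(k+|z|^2)\le e^{2\varphi_0}\le C(k+|z|^2). \]
For the lower bound when $|z|\le10\sqrt k$, use that the vertical marginal of $\sigma_0$ has
density at most $C/\sqrt k$.

Now take $\theta=1-\frac3{2k}\ge\frac12$ and $\Phi=2\log|\omega|-2\theta\psi-2\varphi_0$. Then
$\Delta\Phi\ge4\pi(\theta\sigma-\sigma_0)\ge\pi\sigma$, and \eqref{hormander} gives $G_1$ with
\[ [G_1]_0^2+k[G_1]_1^2\le\int|G_1|^2|y|^{2k-3}(k+|z|^2)\dd\mathcal A
\le C\int|\rho_1F|^2\,\frac{k+|z|^2}k\,|y|^{2k-1}\dd\mathcal A\le C[F]_0^2. \]

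Construct $G_2$ as before, with at least $n=\lfloor k/2\rfloor$ zeros of $\omega_0$ on each side of
$J_0$. The part of $k[G_2]_1^2$ coming from $|y|\ge\sqrt k/2$ is at most $4[G_2]_0^2$. Since $f$
vanishes for $|y|\le\sqrt k$, \eqref{slices} and the Cauchy--Schwarz inequality give
$|W|\le C[F]_0$ for $|y|<\sqrt k/2$. So it suffices to show that $[1/\omega_0]_1^2\le C_\gamma/k$.
Each real $x$ is at distance at least $\gamma/2$ from $n$ zeros of $\omega_0$, so
$|y|^k/|\omega_0|\le(1+\gamma^2/(4y^2))^{-n/2}$. Together with \eqref{holder}, this yields
\[ [1/\omega_0]_1^2\le\frac C{\sqrt k}\int_0^\infty\Bigl(1+\frac{\gamma^2}{4y^2}\Bigr)^{-n/2}\frac{{\rm d}y}{y^2}
\le\frac C{\gamma k}.\qedhere \]
\end{proof}

\section{Main results}\label{sec:main}

We first split a spline across one overlap (Theorem~\ref{split}). We then deduce the upper bounds
for the preconditioners (Theorem~\ref{upper}) and prove the matching lower bound
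(Theorem~\ref{lower}).

\subsection{Splitting a spline across an overlap}\label{sec:split}

Let $a=t_0<t_1<\dots<t_m<t_{m+1}=b$, and let $\mathcal V$ be the space of $C^{p-1}$ splines of
degree $p$ on $[a,b]$ with these knots. We call $u_1\in\mathcal V$ a {\em left part} of
$u\in\mathcal V$ if $u_1=u$ on $[a,t_1]$ and $u_1=0$ on $[t_m,b]$.

\begin{theorem}\label{split}
There is an absolute constant $C$ such that the following holds with
$\Gamma=\exp(Cke^{-\pi^2m/(4k)})$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $m\ge13k$, every $u\in\mathcal V$ has a left part with $\|u_1\|\le C\Gamma\|u\|$.
\item Suppose that $m\ge15k$, that the lengths $t_{j+k}-t_j$, $0\le j\le m+1-k$, are within a factor
$q$ of each other, and that $k\ge k_0(q)$. Then, for each $\tau\ge1/(b-a)$, every
$u\in\mathcal V$ has a left part with $\|u_1\|_\tau\le C_q\Gamma\|u\|_\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of 1]
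We use the objects of Section~\ref{sec:domain} for the knots $t_1,\dots,t_m$.

\smallskip
\noindent{\em Step 1: conformal distances.} Let $J$ be the convex hull of $5k$ consecutive knots,
with at least $(m-5k-1)/2$ further knots on each side. After an affine change of variable,
$J=[0,1]$. By \eqref{count}, $Y$ is finite at some points on both sides of $J$. So $J$ lies in the
interval $\sx(\R)$, which in turn lies in $[t_1,t_m]$. Put
\[ S=\sx^{-1}(J),\qquad s_-=Z^{-1}(a),\qquad s_+=Z^{-1}(b). \]
By \eqref{ahlfors} and \eqref{count} applied to $J$, the interval $S$ has length at least
$2\pi^2-4\pi>1$. Next apply them with $x_1=1$ and $x_2\uparrow\sup\sx(\R)$, noting that
$Z^{-1}(x_2)<s_+$ and that $[1,t_m]$ contains at least $(m-5k)/2$ knots. We obtain
\begin{equation}\label{D}
s_+-\max S\ge\frac{\pi^2}{2k}\cdot\frac{m-7k}2-4\pi\ge\frac{\pi^2m}{4k}-30=:D\ge1.
\end{equation}
In the same way $\min S-s_-\ge D$.

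Let $d(s)=\operatorname{dist}(s,S)$. Since $\int_S\sx'=1$ and $S$ has length at least $1$,
\eqref{harnack} gives
\begin{equation}\label{growth}
\sx'(s)\le Ce^{2d(s)},\qquad1+|\sx(s)|\le Ce^{2d(s)}.
\end{equation}

\noindent{\em Step 2: the cut-off function.} For $w\in\overline\Sigma$, define
\[ \Theta(w)=\int_S\frac{\sx'(r)\dd r}{\cosh^{12}((w-r)/2)},\qquad
T(w)=\Bigl(\tanh\frac{w-s_-}2\,\tanh\frac{s_+-w}2\Bigr)^k. \]
With $s=\Re w$, we have $|\tanh(w/2)|\le1$ and $|\cosh(w/2)|^{-2}\le4e^{-|s|}$ on
$\overline\Sigma$. Hence $|T|\le1$ and, by \eqref{harnack},
\begin{equation}\label{Theta}
|\Theta(w)|\le C\int_S\sx'(r)e^{-6|s-r|}\dd r\le C\,\sx'(s)\,e^{-4d(s)}.
\end{equation}
The first inequality shows that $\Theta$ is bounded by $C$ and that $\int_\R|\Theta|\le C$. On
$[s_-,s_+]$ both $T$ and $\Theta$ are nonnegative, and $\int_S\Theta\ge c$. Since
$\tanh(D/2)\ge\exp(-3e^{-D})$ for $D\ge1$, \eqref{D} gives
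\[ \Lambda:=\int_{s_-}^{s_+}T\Theta\ge c\exp(-6ke^{-D})\ge c/\Gamma. \]
Define
\[ \chi(Z(w))=\frac1\Lambda\int_w^{s_+}T\Theta,\qquad w\in\overline\Sigma. \]
Then $\chi$ is holomorphic in $U$ and $|\chi|\le C\Gamma$. Moreover, $\chi-1$ has a zero of order
at least $k$ at $a$, and $\chi$ has one at $b$.

Extend $\chi$ to $K$ so that it is constant on vertical rays:
$\chi(x\pm\ii y)=\chi(x\pm\ii Y(x))$ for $y\ge Y(x)$. By Lemma~\ref{structure}, $\chi$ is locally
Lipschitz on $\C$. At an interior point of $K$ with $x=\sx(s)$ we have
$|\bar\partial\chi|=|(T\Theta)(s\pm\ii\pi/2)|/(2\Lambda\sx'(s))$. The factor $\sx'(s)$ cancels
against the one in \eqref{Theta}. Using \eqref{growth}, we get
\begin{equation}\label{dbarchi}
|\bar\partial\chi|\le C\Gamma(1+|x|)^{-2}1_K\quad\mbox{a.e.}
\end{equation}

\noindent{\em Step 3: the correction.} Extend $u$ by zero and let $F=\mathcal Cu$. It has at most
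simple poles at $t_1,\dots,t_m$ and poles of order at most $k$ at $a$ and $b$. By \eqref{dbarchi}
and Lemma~\ref{dbar}(1), there is $G$ with $\bar\partial(\omega G)=\omega F\bar\partial\chi$ and
$[G]_0\le C\Gamma[F]_0$. Set
\[ F_1=\chi F-G. \]
By Weyl's lemma, $\omega F_1$ is holomorphic off $\{a,b\}$, and $\omega G$ is holomorphic in $U$.
Hence $F_1$ is holomorphic at $b$, and $F_1-F$ is holomorphic at $a$. Also
$[F_1]_0\le C\Gamma[F]_0$. By Lemma~\ref{cauchy}, $F_1=\mathcal Cu_1$ with
$\|u_1\|\le C\Gamma\|u\|$. The function $u_1$ has compact support and its only knots are $a$ and
the simple knots $t_1,\dots,t_m$, so it vanishes outside $[a,t_m]$. The function $u-u_1$ has no
knot at $a$, so it vanishes on $[a,t_1]$. Thus $u_1$ is a left part of $u$.
\end{proof}

\begin{proof}[Proof of 2]
The statement is invariant under scaling. So we may assume that all the lengths $t_{j+k}-t_j$ lie
in $[1/q,1]$. Let $\mathcal S$ be the Schoenberg operator of $\mathcal V$.

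\smallskip
\noindent{\em Case 1: $\tau\ge\sqrt k$ and $u(a)=u(b)=0$.} In this case we only need $m\ge13k$.
The interval $J=[t_{j+1},t_{j+5k}]$ used above contains $J_0=(t_{j+2k},t_{j+3k})$, and
$|J_0|\ge|J|/(5q)$. We can therefore use Lemma~\ref{dbar}(2) in Step~3. In the variable for which
$J=[0,1]$, this gives $[F_1]_0\le C_q\Gamma[F]_0$ and
$[F_1]_1\le C_q\Gamma([F]_1+k^{-1/2}[F]_0)$. The extension of $u$ by zero belongs to $H^1(\R)$, and
$|J|\ge1/q$. So Lemma~\ref{cauchy}(3) gives
\[ \|u_1\|\le C_q\Gamma\|u\|,\qquad\|u_1'\|\le C_q\Gamma(\|u'\|+\sqrt k\,\|u\|), \]
which proves the claim.

\smallskip
\noindent{\em Case 2: $\tau\ge\sqrt k$.} Choose $a'\in[t_0,t_k]$ and $b'\in[t_{m+1-k},t_{m+1}]$
with $|u(a')|^2,|u(b')|^2\le q\|u\|^2$. Let $\phi_-$ be the image under $\mathcal S$ of the function
that equals $1$ up to $t_{2k}$, equals $0$ from $t_{3k}$ on, and is linear in between. Then
$0\le\phi_-\le1$, $\phi_-=1$ on $[t_0,t_k]$, and $\phi_-=0$ from $t_{4k}$ on. By
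\eqref{schoenberg}, $\|\phi_-\|_\tau\le C_q\tau$. Define $\phi_+$ symmetrically at the right end.
The spline
\[ \tilde u=u-u(a')\phi_--u(b')\phi_+ \]
vanishes at $a'$ and $b'$, and $\|\tilde u\|_\tau\le C_q\|u\|_\tau$. The interval $(a',b')$ contains
at least $m-2k$ knots, and this loss only changes the constant in $\Gamma$. Case~1 provides a left
part $\tilde u_1$ of $\tilde u$ on $[a',b']$. Extend it by $\tilde u$ on $[a,a']$ and by $0$ on
$[b',b]$. Then $u_1=\tilde u_1+u(a')\phi_-$ has the required properties.

\smallskip
\noindent{\em Case 3: $1/(b-a)\le\tau<\sqrt k$.} Let $\vartheta$ equal $1$ up to $t_k$, equal $0$
from $t_{m+1-k}$ on, and be linear in between. Then $|\vartheta'|\le(1+2q)/(b-a)\le C_q\tau$. The
spline $\mathcal S(\vartheta u)$ is a left part of $\mathcal Su$. By \eqref{schoenberg},
\[ \|\mathcal S(\vartheta u)\|_\tau\le C\|\vartheta u\|_\tau\le C_q\|u\|_\tau,\qquad
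\|u-\mathcal Su\|_{\sqrt k}\le C\|u'\|. \]
Add to $\mathcal S(\vartheta u)$ the left part of $u-\mathcal Su$ given by Case~2 with parameter
$\sqrt k$. Since $\|\cdot\|_\tau\le\|\cdot\|_{\sqrt k}$, the proof is complete.
\end{proof}

\subsection{Upper bounds for the BJ/BGS/AS/MS preconditioners}

We return to the setting of Section~\ref{sec:def}, with $\mu=\mu(p,v)$ as in \eqref{mu}.

\begin{theorem}\label{upper}
Let $p\ge2$ and $d\ge1$. For arbitrary knot vectors, chains and coarse space, and for
$\cond\in\{\cond^{AS},\cond^{MS}\}$,
\begin{alignat}{2}
\cond&\le\exp(C_d(1+\mu))&\qquad&\mbox{for the mass matrix},\label{up0}\\
\cond&\le C_{d,q}\exp(C_d\mu)\,(1+H/\delta)^2&&\mbox{for the stiffness matrix}.\label{up1}
\end{alignat}
\end{theorem}
\begin{proof}
{\em Step 1: one direction.} We claim that every $u=\sum_jc_jB_j$ can be written as $\sum_ru_r$,
with $u_r\in\operatorname{span}\{B_j:j\in I_r\}$, so that
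\begin{equation}\label{1d0}
\sum_r\|u_r\|^2\le e^{C(1+\mu)}\|u\|^2.
\end{equation}
We also claim that, for each $\tau\ge1/\delta$, it can be so written with
\begin{equation}\label{1d1}
\sum_r\|u_r\|_\tau^2\le C_qe^{C\mu}\|u\|_\tau^2.
\end{equation}
The best constants in these inequalities are continuous functions of the Gram matrices, hence of
the interior knots and of $\tau$. We may therefore assume that all interior knots are simple, at
the price of replacing $q$ with $2q$.

We begin with a bound that is exponential in $k$. Let $\vartheta_0=0$ and $\vartheta_\nu=1$. For
$0<r<\nu$, let $\vartheta_r$ equal $1$ up to $\xi_{l_{r+1}-1}$, equal $0$ from $\xi_{n_r+1}$ on, and
be linear in between. Take $u_r=\sum_jc_j(\vartheta_r-\vartheta_{r-1})(\xi_j)B_j$. Since
$|\vartheta_r'|\le1/\delta$ and $\xi_j-\xi_{j-1}\le t_{j+k}-t_j$, \eqref{stab0}--\eqref{stab1} give
\[ \sum_r\|u_r\|^2\le C^k\|u\|^2,\qquad\sum_r\|u_r'\|^2\le C^k(\|u'\|^2+\delta^{-2}\|u\|^2). \]
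If $v\le16k$, then $k\le C\mu$ and both claims follow. If $k<k_0(q)$, then \eqref{1d1} follows.

In the remaining cases, each overlap $O_r$ contains $m\ge v-k\ge15k$ knots in its interior, and
Theorem~\ref{split} applies to $u|_{O_r}$. We have $ke^{-\pi^2m/(4k)}\le C(1+\mu)$, as one sees by
distinguishing $v\le p^2$ and $v>p^2$. Extend the left part of $u|_{O_r}$ by $u$ on the left of
$O_r$ and by $0$ on its right, and call the result $g_r$. By the local linear independence of
B-splines, the coefficients of $g_r$ vanish for $j>n_r$ and equal $c_j$ for $j<l_{r+1}$. Put
$g_0=0$, $g_\nu=u$ and $u_r=g_r-g_{r-1}$. Then $u_r\in\operatorname{span}\{B_j:j\in I_r\}$.

The overlaps have disjoint interiors. On $O_r$ the only nonzero pieces are $u_r=g_r$ and
$u_{r+1}=u-g_r$. Outside the overlaps, one piece equals $u$ and the others vanish. Summing the
estimates of Theorem~\ref{split} proves \eqref{1d0} and \eqref{1d1}.

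Note that the indices $1$ and $N$ belong to only one set of the chain. So, if $u$ vanishes at $0$
and $1$, all the $u_r$ do.

\smallskip
\noindent{\em Step 2: $d$ directions.} Consider the stiffness case, and let
$\|u\|_*^2=\|\nabla u\|^2+\delta^{-2}\|u\|^2$. Let $\mathcal W$ be any space of splines in the
variables other than $x_1$. Choose an $L^2$-orthonormal basis $\{e_n\}$ of $\mathcal W$ whose
gradients are mutually orthogonal. For $u=\sum_nf_n(x_1)e_n$ we have
\[ \|u\|_*^2=\sum_n\|f_n\|_{\tau_n}^2,\qquad\tau_n^2=\|\nabla e_n\|^2+\delta^{-2}. \]
Applying \eqref{1d1} to each $f_n$ splits $u$ in the first direction without changing the factor
$\mathcal W$. Repeating this in each direction, we split any $u\in V$ into $u_\rr\in V_\rr$ with
$\sum_\rr\|u_\rr\|_*^2\le(C_qe^{C\mu})^d\|u\|_*^2$.

Apply this to $u-\Pi_0u$, which satisfies $\|u-\Pi_0u\|_*^2\le(1+H^2/\delta^2)\|\nabla u\|^2$, and
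take $u_0=\Pi_0u$. Lemma~\ref{abstract} gives \eqref{up1}. The same argument with the $L^2$ norm,
\eqref{1d0} and $u_0=0$ gives \eqref{up0}.
\end{proof}

\subsection{The lower bound for uniform knots}

\begin{theorem}\label{lower}
Let $p\ge2$ and $d\ge1$. Assume the following in the first direction.
\begin{itemize}[nolistsep,leftmargin=*]
\item The interior knots are the simple knots $j/n$, $0<j<n$.
\item Some overlap of size $v$ has distance at least $3p/n$ from $0$ and $1$.
\item There is a knot $x_0$, at distance at most $1/n$ from the midpoint of this overlap, such that
$\partial_1^pu_0$ has no jump across $\{x_1=x_0\}$ for any $u_0\in V_0$.
\end{itemize}
Then, for both the mass and the stiffness matrix, $\cond^{AS}$ and $\cond^{MS}$ are at least
$c_d\exp(c\mu)$.
\end{theorem}

The third assumption holds if $V_0=\{0\}$, or if $V_0$ consists of splines whose knots in the first
direction are at least $2/n$ apart.

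\begin{proof}
In Steps~1 and~2 we rescale to $[0,n]$, so that the knots are integers. The overlap becomes $[a,b]$
with $b-a=v+k$ and $a\ge3p$. Let $r\in\{p,p+1\}$. For a spline $g$ of order $r$ on $[0,n]$ with
simple integer knots, let $\mathcal Jg$ be the jump of $g^{(r-1)}$ at $x_0$.

\smallskip
\noindent{\em Step 1: if $g$ vanishes on $[b,n]$ or on $[0,a]$, then}
\begin{equation}\label{smalljump}
|\mathcal Jg|\le Cr^{-1/2}\pi^re^{-c\mu}\|g\|.
\end{equation}
By symmetry, assume that $g$ vanishes on $[b,n]$. Let $\lambda=\pi^2/(2r)$ and
\[ f(z)=\sin(\pi z)\,\tanh^r\Bigl(\frac{\lambda z}2\Bigr)\;r!\int_0^b\frac{g(t)\dd t}{(z-t)^{r+1}}. \]
The integral has a pole of order at most $r$ at $0$ and at most simple poles at $1,\dots,b$. Hence
$f$ is holomorphic on the closed strip $|y|\le r/\pi$, tends to $0$ at infinity, and vanishes at all
integers $j>b$. Moreover,
\[ |f(x_0)|=\pi|\mathcal Jg|\tanh^r(\lambda x_0/2). \]
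On the lines $y=\pm r/\pi$ we have $|\sin\pi z|\le e^r$, and
$\max_{\xi>0}\xi^re^{-\xi r/\pi}=\pi^re^{-r}$. So \eqref{line}, with $r$ in place of $k$, shows that
$f$ has $L^2$ norm at most $2\pi\cdot\pi^r\|g\|$ on each line.

The functions $\tanh(\lambda(j-z)/2)$ have modulus $1$ on these lines. Divide $f$ by finitely many
of them, with $j>b$, apply Cauchy's formula at $x_0$ and the Cauchy--Schwarz inequality, and let
their number tend to infinity. With $\ell=b+1-x_0$ and $\tanh(t/2)\le\exp(-2e^{-t})$, we get
\[ |f(x_0)|\le Cr^{-1/2}\pi^r\|g\|\prod_{j>b}\tanh\frac{\lambda(j-x_0)}2
\le Cr^{-1/2}\pi^r\|g\|\exp\Bigl(-\frac{4r}{\pi^2}e^{-\lambda\ell}\Bigr). \]
Since $x_0\ge a+\ell-3\ge r+\ell$, we have
$\tanh^r(\lambda x_0/2)\ge\exp(-3re^{-\pi^2/2}e^{-\lambda\ell})$. Now
$4/\pi^2-3e^{-\pi^2/2}>1/3$. Also $re^{-\lambda\ell}\ge c\mu$, because $\ell\le(v+k)/2+2$ and
$\lambda\le\pi^2/(2p)$. This proves \eqref{smalljump}.

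\smallskip
\noindent{\em Step 2: there is $g_0\ne0$ with}
\begin{equation}\label{bigjump}
|\mathcal Jg_0|\ge cr^{-1/2}\pi^r\|g_0\|.
\end{equation}
Let $\hat g_0(\xi)=(\ii\xi)^{-r}e^{-\ii\xi x_0}$ if $\xi$ is within $1/r$ of an odd multiple of
$\pi$, and $\hat g_0(\xi)=0$ otherwise. Then $(\ii\xi)^r\hat g_0$ is $2\pi$-periodic, so $g_0$ is a
real spline of order $r$ on $\R$ with simple integer knots. We have $\mathcal Jg_0=1/(\pi r)$ and
$\|g_0\|^2\le C\pi^{-2r}/r$. Restrict $g_0$ to $[0,n]$.

\smallskip
\noindent{\em Step 3: conclusion.} For the mass matrix, let $r=p+1$ and $u(x_1,\dots,x_d)=g_0(nx_1)$.
For the stiffness matrix, let $r=p$ and subtract from $g_0$ its mean over $[0,n]$, which preserves
\eqref{bigjump}. Then put
\[ u(x_1,\dots,x_d)=\int_0^{x_1}g_0(nt)\dd t\;\prod_{j=2}^dx_j(1-x_j). \]
Let $\mathcal D$ be the identity in the first case and $\partial_1$ in the second. In both cases
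$u\in V$ and $\|u\|_A\le C_d\|\mathcal Du\|$; in the second case this is the Poincar\'e inequality.

Take any splitting $u=u_0+\sum_\rr u_\rr$. Let $u_-$ and $u_+$ be the sums of the local pieces on
the left and on the right of the overlap. Then $u_-$ vanishes to the right of the overlap and $u_+$
to its left. Also $\|u_-\|_A^2+\|u_+\|_A^2\le2^d\sum_\rr\|u_\rr\|_A^2$. On each line parallel to the
first axis, the assumption on $V_0$ gives
$\mathcal J\mathcal Du=\mathcal J\mathcal Du_-+\mathcal J\mathcal Du_+$. Use \eqref{bigjump} on the
left and \eqref{smalljump} on the right, square, and integrate over the lines. This gives
\[ \|u\|_A^2\le C_de^{-2c\mu}\sum_\rr\|u_\rr\|_A^2. \]
So $L\ge c_de^{2c\mu}$, and Lemma~\ref{abstract} completes the proof.
\end{proof}

\section{Applications}\label{sec:app}

The first consequence is the exact overlap needed for robustness in the degree.

\begin{corollary}\label{threshold}
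Fix $d$, and consider a sequence of problems with $p\to\infty$ and overlap size $v=v(p)$. In the
stiffness case, assume that $q$ and $H/\delta$ are bounded. Let $\cond\in\{\cond^{AS},\cond^{MS}\}$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $v\ge\frac4{\pi^2}p\log p-Mp$ for some constant $M$, then $\cond$ is bounded.
\item Under the assumptions of Theorem~\ref{lower}, this condition is also necessary. Moreover, if
$v=\alpha p\log p+O(p)$ with $0\le\alpha<4/\pi^2$, then $\log\cond$ has exact order
$p^{1-\pi^2\alpha/4}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The condition in item~1 is equivalent to the boundedness of $\mu$. In item~2, $\mu$ has exact order
$p^{1-\pi^2\alpha/4}$. Apply Theorems~\ref{upper} and~\ref{lower}.
\end{proof}

\begin{remark}
For $v=\gamma p$ we have $\mu=e^{-\pi^2\gamma/4}p$, which is about $0.085\,p$ for $\gamma=1$ and
$0.007\,p$ for $\gamma=2$. This suggests why the exponential growth is hard to see at the degrees
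used in experiments. The GLT symbol does not detect it either, although the lower bound holds
uniformly in the mesh size.
\end{remark}

\begin{remark}
Variable coefficients or a regular geometry map replace $\|\cdot\|_A$ with an equivalent norm that
is still an integral of local terms. This changes $L$ by a bounded factor and leaves
Lemma~\ref{abstract} valid. So Theorems~\ref{upper} and~\ref{lower} persist, up to factors that
depend on the equivalence constants.
\end{remark}

The second consequence concerns local projections onto splines.

\begin{corollary}
For every $p\ge2$ and every knot vector with simple interior knots, there is a linear projection
$Q$ of $L^2(0,1)$ onto the spline space with $\|Q\|\le C$, such that the restriction of $Qf$ to a
knot span depends only on the values of $f$ within $Cp\log p$ spans of it.
\end{corollary}
\begin{proof}
Let $m=\lceil13k+k\log k\rceil$. If there are at most $2m$ interior knots, take the orthogonal
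projection. Otherwise, cut $[0,1]$ at knots into consecutive intervals $O_0,\dots,O_\nu$, each with
between $m$ and $2m$ knots in its interior. For $1\le r\le\nu$, let $f_r$ be the orthogonal
projection of $f$ onto the splines on $O_{r-1}\cup O_r$. Let $\mathcal L_r$ assign to a spline on
$O_r$ its left part of least norm. This map is linear, and $\|\mathcal L_r\|\le C$ by
Theorem~\ref{split}(1). Define $Qf=f_1$ on $O_0$, $Qf=f_\nu$ on $O_\nu$, and
$Qf=f_{r+1}+\mathcal L_r(f_r-f_{r+1})$ on the other $O_r$. Near the common endpoint of $O_{r-1}$
and $O_r$ we have $Qf=f_r$, so $Qf$ is a spline. The other properties are immediate.
\end{proof}

\section{Conclusions and perspectives}\label{sec:c}

We have shown that the worst-case dependence of the BJ/BGS/AS/MS preconditioners on the degree and
the overlap is governed by $\mu=p\exp(-\pi^2v/(4p))$. The upper bound holds for all knot vectors
in the mass case, and with a constant depending on the ratio $q$ in the stiffness case. Simple
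uniform knots attain it up to the constants in the exponent. The following questions remain open.
\begin{enumerate}[nolistsep,leftmargin=*]
\item We do not know whether the dependence on $q$ can be removed from \eqref{up1}, possibly with
a different notion of width. We have also not tried to recover the linear dependence on $H/\delta$
known for fixed degree \cite{BCPS}.
\item The constants multiplying $\mu$ in Theorems~\ref{upper} and~\ref{lower} are far apart. It
would be useful to find the limit of $\cond$ for uniform knots as $p\to\infty$ with $\mu$ fixed.
\item Particular knot vectors need less overlap, as continuous elements show. We used the conformal
length of $U$ only through its lower bound. It is natural to ask whether this length gives a
two-sided estimate for each individual knot vector.
\end{enumerate}

\end{document}
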